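# Uniformity and the existence of asymptotically normal estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which parameters can be estimated with an error that is asymptotically normal uniformly over the model? We answer this question for finite-dimensional parameters of an arbitrary dominated i.i.d. model, at rates no faster than $\sqrt n$, allowing randomized estimators. An estimator with a prescribed asymptotic variance function exists if and only if two conditions hold. The variance function must be uniformly estimable, and the sample must be asymptotically as good as one draw from the prescribed normal law in every Bayesian test of two hypotheses. Two further results concern scalar parameters and the rate $\sqrt n$. First, if some tight $t$-ratio with a standard error of the right order has a uniformly estimable distribution, then a uniformly normal estimator exists. Second, uniform normality always forces the parameter to be locally linear on the model, and this delta-method condition is also sufficient in models of finite metric dimension, however singular.

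JEL Classification: C10, C13
Key Words: Uniformity, delta method, comparison of experiments, efficiency bounds

## 1 Introduction

A normal approximation that holds at each parameter value can be poor, at every sample size, somewhere in the parameter space. Kasy (2015) traces many such failures to the delta method. He considers a plug-in estimator $\phi(T_n)$, where $T_n$ converges uniformly in distribution, and gives conditions on the Taylor remainder of $\phi$ under which the usual approximation is, or is not, uniformly valid. A negative verdict concerns only that estimator. It leaves open whether another estimator or a resampling scheme would restore uniformity, and at what cost in variance.

This paper determines when a uniformly normal estimator exists. Suppose that we want an estimator of $\beta(\theta)$ whose distribution is close to $N(\beta(\theta),\sigma(\theta)^2/n)$ for all $\theta$. If there is one, the sample can answer any yes-or-no question about $\theta$, under any prior, about as well as one draw from this normal law. Our main theorem says that this necessary condition, together with estimability of $\sigma$, is sufficient. It holds in every dominated i.i.d. model, with no assumption of smoothness, convexity, compactness or finite dimension. No constant is lost, so the theorem identifies exactly which variance functions can be attained. In particular, whenever an estimable variance function is unattainable, a sequence of pairs of priors proves it.

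For general experiments, being better for all tests does not imply being better for all decision problems. The implication holds here because the testing condition is available at smaller sample sizes as well. On a small block of the data it lets us match the mean of a bounded function of the normal draw without increasing its second moment. Averaging over blocks then supplies the rest of the distribution.

We add two results for scalar parameters at the rate $\sqrt n$. The first says that non-normal limits and resampling do not enlarge the class of parameters for which uniform distributional approximations exist. The second returns to the delta method. If any estimator is uniformly normal, then on small Hellinger balls the parameter is uniformly close to the mean of a function of one observation. In models of finite metric dimension the converse holds too. For a normal reduced form whose mean lies in an arbitrary set, this gives a necessary and sufficient condition that resembles Kasy's remainder bound.

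These are existence results. The estimators may be randomized, and the one in the main theorem comes from a minimax argument. As in Kasy (2015), the normalization is the product of a rate and a scale that does not depend on $n$. We do not study conservative inference, which can be possible when no distributional approximation is.

Section 2 discusses related work, and section 3 gives definitions and three lemmas. Section 4 states the theorems, section 5 applies them, and section 6 concludes. The proofs are in appendix A.

## 2 Literature

Most earlier results give necessary conditions. Van der Vaart (1991) shows that regular estimation, under an additional condition, implies pathwise differentiability; see also Pfanzagl (2000). Impossibility theorems are known for kinks (Hirano and Porter, 2012), weak identification (Dufour, 1997; Kaji, 2021), vanishing gradients (Bei and Navjeevan, 2026) and ill-posed inverse problems (Graham and Rotnitzky, 2026). Leeb and Pötscher (2006) and Fang and Santos (2019) give negative results on estimating the distributions of particular estimators. Differentiability is not sufficient in large models (Ritov and Bickel, 1990).

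There are also equivalences between the existence of one procedure and that of another. Klaassen (1987) relates asymptotically linear estimators to estimators of their influence function. Kuchibhotla, Balakrishnan and Wasserman (2022) show that uniformly valid confidence intervals exist exactly when some estimator has uniformly vanishing median bias. Their result does not concern rates, variances or limit laws.

The closest work in method characterizes estimation by testing. Donoho and Liu (1991) obtain minimax rates for functionals from tests of two hypotheses. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) use convex duality to determine minimax risks up to constant factors, for linear functionals on convex parameter sets. We use duality too, but for arbitrary parameters and models, and we obtain the limit law and its exact variance. Our criterion is a deficiency for testing problems, in the sense of Le Cam (1964) and Torgersen (1991). We know of no earlier result showing that it characterizes uniform asymptotic normality.

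Several devices are borrowed. They are the convex-function comparison of dichotomies (Blackwell, 1953), the projection of Hájek (1968), Le Cam's one-step estimator, and averaging over blocks (see Banerjee, Durot and Sen, 2019). Adding noise to obtain a uniform normal limit appears in Schennach and Wilhelm (2017).

## 3 Preliminaries

We observe $Y_1,\dots,Y_n$, i.i.d. with distribution $P_\theta$ on a measurable space $\mathcal Y$. The index $\theta$ ranges over an arbitrary set $\Theta$, and the parameter of interest is $\beta(\theta)\in\mathbb R^k$. A *scale* is a function $\sigma(\theta)$ whose values are symmetric positive definite $k\times k$ matrices. We fix a rate $r_n>0$ such that

$$r_n/\sqrt n\ \text{ is nonincreasing.}$$

Estimators may use random numbers independent of the data. A limit statement holds *uniformly* if it holds along every sequence $\theta_n\in\Theta$. This is equivalent to convergence of the corresponding supremum over $\Theta$ (Kasy, 2015, lemma 1).

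We write $\preceq$ for the positive semidefinite order and $d_{BL}$ for the bounded Lipschitz metric. The total variation norm of a signed measure, which is the $L^1$ norm of its density, is $\|\cdot\|_1$.

**Definition 1 (Attainable and estimable scales).**

1. The scale $\sigma$ is *attainable* if there are estimators $\hat\beta_n$ such that
$$X_n:=r_n\,\sigma(\theta)^{-1}\big(\hat\beta_n-\beta(\theta)\big)\to N(0,I)$$
uniformly in distribution.
2. The scale $\sigma$ is *estimable* if there are symmetric positive definite estimators $\hat\sigma_n$ such that $\sigma(\theta)^{-1}\hat\sigma_n^2\,\sigma(\theta)^{-1}\to I$ uniformly in probability.

Constant scales are estimable. If both properties hold, the Wald statistic converges uniformly to $\chi^2_k$.

**Definition 2 (Testing gap).** Let $G_{n,\theta}=N(\beta(\theta),\sigma(\theta)^2/r_n^2)$. The *testing gap* is

$$\delta_n=\sup_\nu\Big\{\Big\|\sum_\theta\nu(\theta)\,G_{n,\theta}\Big\|_1-\Big\|\sum_\theta\nu(\theta)\,P_\theta^n\Big\|_1\Big\},\tag{1}$$

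where $\nu$ ranges over finitely supported real functions on $\Theta$ with $\sum_\theta|\nu(\theta)|\le1$.

**Remarks:**

- Draw $\theta$ from a finitely supported prior $\pi$ and ask whether $\theta\in A$. The smallest error probability based on the sample is $(1-\|\sum\nu P_\theta^n\|_1)/2$, where $\nu=\pi\cdot(\mathbf 1_A-\mathbf 1_{A^c})$. Thus $\delta_n/2$ is the largest advantage that one draw $Z\sim G_{n,\theta}$ has over the sample in any such problem.
- Taking $\nu$ to be half the difference of two priors gives a lower bound on $\delta_n$. This is the usual method of two fuzzy hypotheses.

The first lemma transfers a bounded function of $Z$ to the sample. Its first inequality is the classical description of deficiency for testing (Torgersen, 1991). We need the same statistic to satisfy the second.

**Lemma 1 (Transfer of two moments).** *Suppose that $\{P_\theta\}$ is dominated by a $\sigma$-finite measure. For every measurable $\psi:\mathbb R^k\to[-B,B]$ there is a statistic $S:\mathcal Y^n\to[-B,B]$ such that, for all $\theta$ and $Z\sim G_{n,\theta}$,*

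$$|E_\theta S-E_\theta\psi(Z)|\le B\delta_n,\qquad E_\theta S^2\le E_\theta\psi(Z)^2+B^2\delta_n.$$

The second lemma provides a preliminary estimator. It requires no bound on the range of $\beta$.

**Lemma 2 (Localization).** *Suppose that $\{P_\theta\}$ is dominated. Let $s$ be symmetric positive definite and let $L>0$. There is an estimator $b$ with countably many values such that*

$$P_\theta\big(r_n\|s^{-1}(b-\beta(\theta))\|>L+k\big)\le 3\,(k/L^2+6\delta_n)$$

*for all $\theta$ with $\sigma(\theta)^2\preceq s^2$.*

A *block scheme* takes from the data a pilot sample and $K$ further disjoint blocks of equal size. From the pilot and block $j$ it computes an estimate $\hat\beta^{(j)}$, by the same rule for every $j$. The number $K$ may depend on $n$. Given the pilot, the vectors

$$\xi_j=K^{-1}r_n\,\sigma(\theta)^{-1}\big(\hat\beta^{(j)}-\beta(\theta)\big),\qquad j=1,\dots,K,$$

are i.i.d.

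**Lemma 3 (Averaging).** *Let $\sigma$ be estimable. Suppose that for every $\eta>0$ and all sufficiently large $n$ there is a block scheme with the following property. For every $\theta$, with probability at least $1-\eta$, the conditional law of $\xi_j$ given the pilot satisfies*

$$\|\xi_j\|\le\eta\ \text{ a.s.},\qquad K\|E\xi_j\|\le\eta,\qquad K\operatorname{Var}\xi_j\preceq(1+\eta)I.\tag{2}$$

*Then $\sigma$ is attainable.*

## 4 Existence of uniformly normal estimators

**Theorem 1 (Testing criterion).** *Suppose that $\{P_\theta\}$ is dominated and that $r_n/\sqrt n$ is nonincreasing. A scale $\sigma$ is attainable if and only if it is estimable and $\delta_n\to0$. The "only if" part does not require domination.*

**Remarks:**

- For a constant scale, the single condition $\delta_n\to0$ is necessary and sufficient.
- The proof shows that an attainable scale is also attained in total variation. So, for estimable $\sigma$, a vanishing deficiency for *testing* relative to $\{G_{n,\theta}\}$ implies a vanishing deficiency for *all* decision problems.
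- The criterion cannot be replaced by the existence of unbiased estimators with small variance; see section 5.4.

For the rest of this section, $k=1$ and $r_n=\sqrt n$, and domination is not needed.

When normality is unattainable, one might keep a non-normal estimator and estimate its distribution. The next theorem shows that this cannot work uniformly at the same rate.

**Theorem 2 (Non-normal approximations).** *Let $\sigma$ be estimable. Let $\hat\beta_n$ and $\hat s_n>0$ be statistics, and put $t_n=(\hat\beta_n-\beta(\theta))/\hat s_n$. Suppose that the following hold uniformly.*

1. *Both $t_n$ and $\sqrt n\,\hat s_n/\sigma(\theta)$ are bounded in probability.*
2. *For some constant $c>0$, $P_\theta(\sqrt n\,\hat s_n/\sigma(\theta)\ge c)\to1$.*
3. *For some data-dependent distributions $\hat L_n$, the $d_{BL}$ distance between $\hat L_n$ and the law of $t_n$ tends to zero in probability.*

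*Then $C\sigma$ is attainable for some constant $C$.*

The distribution $\hat L_n$ may come from any form of bootstrap or subsampling, or it may be a fixed reference law. The standard error need not be consistent for anything.

We now turn to the delta method. Let $H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$ be the Hellinger distance between $P_\theta$ and $P_{\theta'}$.

**Definition 3 (Uniform local linearity).** The pair $(\beta,\sigma)$ is *uniformly locally linear* if for every $\epsilon>0$ there is $\rho_0>0$ with the following property. For every $\theta$ and every $0<\rho\le\rho_0$ there is a measurable function $g$ on $\mathcal Y$ with

$$E_\theta g=0,\qquad E_\theta g^2\le\sigma(\theta)^2,\qquad |g|\le\epsilon\,\sigma(\theta)/\rho,\tag{3}$$

such that $H(\theta,\theta')\le\rho$ implies

$$|\beta(\theta')-\beta(\theta)-E_{\theta'}g|\le\epsilon\rho\,\sigma(\theta),\qquad |\sigma(\theta')/\sigma(\theta)-1|\le\epsilon.\tag{4}$$

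**Theorem 3 (The delta method is necessary).**

1. *In any model, if $\sigma$ is attainable, then $(\beta,\sigma)$ is uniformly locally linear.*
2. *The converse holds if there are estimators $\tilde\theta_n$, each with countably many values in $\Theta$, such that $\sqrt n\,H(\tilde\theta_n,\theta)$ is uniformly bounded in probability.*

**Remarks:**

- The assumption in part 2 holds when the model has finite metric dimension, in the sense that every Hellinger ball is covered by a fixed number of balls of half its radius (Le Cam, 1973; Birgé, 1983). No likelihood expansion is required.
- Kasy (2015) assumes a reduced form that satisfies a uniform limit theorem, and then asks whether linearization is accurate. Part 1 derives local versions of both ingredients. The reduced form is the sample mean of $g$, the last bound in (3) is a Lindeberg condition, and (4) bounds the remainder.

Suppose finally that a reduced form is given. Let $M\subset\mathbb R^d$ be any set, let $\phi:M\to\mathbb R$ and $\sigma:M\to(0,\infty)$ be any functions, and let $\Sigma$ be a fixed positive definite matrix.

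**Theorem 4 (Reduced-form models).** *In the model $Y_i\sim N(\mu,\Sigma)$, $\mu\in M$, with $\beta=\phi(\mu)$, the scale $\sigma$ is attainable if and only if the following holds. For every $\epsilon>0$ there is $\rho_0>0$ such that, for every $\mu\in M$ and $0<\rho\le\rho_0$, some $D\in\mathbb R^d$ with $D^\top\Sigma D\le\sigma(\mu)^2$ satisfies*

$$|\phi(t)-\phi(\mu)-D^\top(t-\mu)|\le\epsilon\rho\,\sigma(\mu),\qquad|\sigma(t)/\sigma(\mu)-1|\le\epsilon\tag{5}$$

*for all $t\in M$ with $\|t-\mu\|\le\rho$.*

*This condition remains sufficient in any model with $\mu(\theta)\in M$ and statistics $T_n$ such that $\sqrt n\,(T_n-\mu(\theta))\to N(0,\Sigma)$ uniformly in distribution.*

The remainder bound in (5) differs from Kasy's in three ways. Only points $t$ of the model count, the slope may depend on the radius, and the remainder is compared with the radius rather than with $\|t-\mu\|$.

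## 5 Applications

Throughout this section $k=1$ and $r_n=\sqrt n$. Sections 5.1–5.3 use the normal model of theorem 4.

### 5.1 Stylized examples

Consider the four functions of Kasy (2015), with $\Sigma=1$ and $M=\mathbb R\setminus\{0\}$, or $M=(0,\infty)$ for $\sqrt t$. By (5), an attainable scale is bounded above and away from zero near the origin.

- For $1/t$ and $\sqrt t$, no scale is attainable. Taking $\rho=|t-\mu|$ in (5) would make $\phi$ Lipschitz near zero.
- For $|t|$, no scale is attainable. Take $\mu=\rho/2$ and let $\rho\to0$. The point $t=\rho$ forces $D\to1$, while $t=-\rho/2$ forces $D\to0$.
- For $t^2$, a scale is attainable exactly when $\log\sigma$ is uniformly continuous and $\sigma(\mu)\ge2|\mu|$. Necessity follows by letting $\rho\to0$. For sufficiency, take $D=2\mu$ and note that such a scale is bounded away from zero. So the delta-method variance $4\mu^2$ is not attainable, but $4\mu^2+c$ is, for every $c>0$.

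### 5.2 A valid approximation with a large remainder

Kasy (2015) leaves open the case where the remainder has the same order as the leading term, and regards uniform validity there as unlikely. It does occur in restricted models. Let

$$M=\{t\in\mathbb R^2: t_1\ne0,\ |t_2|\le t_1^2\},\qquad\phi(t)=t_2\operatorname{sign}(t_1).$$

Condition (5) holds with $\sigma^2=\Sigma_{22}$. If $|\mu_1|>\rho$, the slope $D=(0,\operatorname{sign}\mu_1)$ leaves no remainder. Otherwise $D=0$ leaves a remainder of at most $5\rho^2$.

When $\Sigma=I$, even the plug-in estimator works. With $T_n$ the sample mean,

$$\sqrt n\,(\phi(T_n)-\phi(\mu))=\operatorname{sign}(T_{n1})\sqrt n\,(T_{n2}-\mu_2)+\sqrt n\,\mu_2(\operatorname{sign}T_{n1}-\operatorname{sign}\mu_1).$$

The first term is exactly standard normal. The second has absolute mean at most $2\sqrt n\,\mu_1^2\,\Phi(-\sqrt n|\mu_1|)\le n^{-1/2}$. Yet along $\mu=(1/n,0)$ the delta-method remainder is $(\operatorname{sign}T_{n1}-1)\sqrt n\,T_{n2}$, which does not vanish. Negligibility of the remainder off the model is therefore not necessary.

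### 5.3 Minimum distance estimation

Suppose that a structural parameter $x\in[-1,1]$ determines the reduced form through $\mu=\gamma(x)$. Let $\gamma$ be continuous and injective, and continuously differentiable on $[-1,0]$ and on $[0,1]$. The target is $x$. Kasy (2015) identifies kinks of such a curve as a source of non-uniformity for the minimum distance estimator. Theorem 4 shows which kinks defeat every estimator.

**Proposition 1 (Curves with a kink).** *A scale $\sigma(x)$ is attainable if and only if it is continuous and, for every $x$, there is a vector $D$ with $D^\top\Sigma D\le\sigma(x)^2$ and $D^\top a=1$ for each one-sided derivative $a$ of $\gamma$ at $x$.*

Away from the kink, the requirement is the usual bound $\sigma^2\ge(\dot\gamma^\top\Sigma^{-1}\dot\gamma)^{-1}$. Let $a_-$ and $a_+$ be the one-sided derivatives at zero. If they are linearly dependent and unequal, no scale is attainable. If they are linearly independent, the requirement at the kink is

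$$\sigma(0)^2\ge\iota^\top(A^\top\Sigma^{-1}A)^{-1}\iota,\qquad A=(a_-,a_+),\quad\iota=(1,1)^\top.$$

A change of direction thus costs only variance, whereas a change of speed along the same line rules out uniform normality. For $\gamma(x)=(x,|x|)$ and $\Sigma=I$, the variance bound is $1/2$ off the kink and $1$ at it. By continuity, no attainable scale is efficient at all regular points.

### 5.4 A quadratic functional

Let $Y_i$ have independent coordinates $N(\mu_j,1)$, $j\ge1$, where $\sum_j j^{1/2}\mu_j^2\le1$. Let $\beta=\|\mu\|^2$. This is the boundary smoothness $1/4$ familiar from Bickel and Ritov (1988).

The estimator $\sum_{j\le n}(\bar Y_j^2-1/n)$ has bias at most $n^{-1/2}$ and variance at most $6/n$. Definition 3 also holds with $\sigma=2$. To see this, take $g$ to be $2\langle\mu,Y-\mu\rangle$ truncated at $\pm2\epsilon/\rho$, which leaves a remainder of order $\rho^2$. Nevertheless no scale is attainable.

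Suppose that $\sigma$ were attainable. By theorem 3 it is continuous at zero. Fix an integer $A$ and let $J=An$. Let $\pi$ assign independent random signs to $\mu_j=\pm J^{-3/4}$ for $j\le J$, with all other coordinates zero. These vectors belong to the model and have $\sqrt n\,\beta=A^{-1/2}$. Bounding total variation by the $\chi^2$ divergence gives

$$\Big\|\sum\pi(\mu)P_\mu^n-P_0^n\Big\|_1^2\le\cosh(nJ^{-3/2})^J-1\le e^{1/(2A^2)}-1\le A^{-2}.$$

On the other hand,

$$\Big\|\sum\pi(\mu)G_{n,\mu}-G_{n,0}\Big\|_1\to\big\|N(A^{-1/2},\sigma(0)^2)-N(0,\sigma(0)^2)\big\|_1,$$

which is of order $A^{-1/2}$. Taking $A$ large gives $\liminf\delta_n>0$, contrary to theorem 1.

Part 2 of theorem 3 therefore needs its assumption. By theorem 2, moreover, no uniformly $\sqrt n$-consistent estimator of this $\beta$ has a uniformly estimable distribution.

A similar calculation shows that unbiasedness is not enough. Let $P_j$ put mass $1/j$ at $\sqrt j$ and the rest at zero, let $P_\infty$ be the point mass at zero, and let $\beta$ be the mean. The sample mean is unbiased with variance at most $1/n$. For $j=An$, however, $\sqrt n\,\beta=A^{-1/2}$ and $\|P_j^n-P_\infty^n\|_1\le2/A$. Again no scale is attainable.

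## 6 Conclusion

In dominated i.i.d. models, and at rates up to $\sqrt n$, tests of two hypotheses decide which estimable variance functions can be attained by a uniformly normal estimator. For scalar parameters at the rate $\sqrt n$ in models of finite metric dimension, the criterion becomes a bound on the remainder of a linear approximation, evaluated on the model only. In those models every obstruction to uniform normality is a failure of linearization, as Kasy (2015) argued for many examples. Infinite-dimensional models have further obstructions, which mixtures detect. Whether theorem 1 holds at faster rates, where averaging over blocks loses precision, remains open.

## Appendix A: Proofs

We often drop the argument $\theta$. We use three preliminary facts.

*Minimax.* Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\{F_i\}$ be convex, lower semicontinuous real functions on it. If every finite convex combination of the $F_i$ has minimum at most zero, then some point of $\mathcal K$ satisfies $F_i\le0$ for all $i$. This follows from Fan (1953, theorem 2).

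*Truncation.* Let $[x]_B=\max(-B,\min(x,B))$ with $B\ge1$. If $W$ is normal with $|EW|\le1$ and $\operatorname{Var}W\le1$, and $U$ is standard normal, then

$$|E[W]_B-EW|\le E(|U|-B+1)_+\le e^{-(B-1)^2/2}.\tag{6}$$

*Comparison.* Draw $\theta$ from a finitely supported prior $\pi$. Given $\theta$, draw $Y^n\sim P_\theta^n$ and $Z\sim G_{n,\theta}$. For a real function $f$ of $\theta$, write $f_Y=E[f\mid Y^n]$ and $f_Z=E[f\mid Z]$. Taking $\nu$ proportional to $(f-c)\pi$ in (1) gives, for every constant $c$,

$$E|f_Z-c|\le E|f_Y-c|+\delta_nE|f-c|.$$

Define

$$\Psi_B(u)=\max_{|x|\le B}(2xu-x^2)=\int_{-B}^B|u-c|\,dc-B^2.$$

Integrating the preceding inequality over $c\in[-B,B]$ yields

$$E\Psi_B(f_Z)\le E\Psi_B(f_Y)+\delta_n\,(2B\,E|f|+B^2).\tag{7}$$

In particular, $Ef_Z^2\le Ef_Y^2+3\delta_n$ whenever $|f|\le1$.

**Proof of lemma 1:** Take the dominating measure $\lambda$ to be a probability measure. The set $\mathcal K=\{S\in L^2(\lambda^n):|S|\le B\}$ is convex and weakly compact. Consider the functions

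$$F_\theta(S)=E_\theta S^2-E_\theta\psi^2-B^2\delta_n,\qquad F_\theta^\pm(S)=\pm2(E_\theta\psi-E_\theta S)-2B\delta_n.$$

They are convex, bounded and norm continuous on $\mathcal K$, and hence weakly lower semicontinuous.

Take a finite combination with nonnegative weights $\pi(\theta)$ and $\nu^\pm(\theta)$. Its minimum is continuous and positively homogeneous in the weights. We may therefore assume that $\pi$ is a probability and is positive wherever $\nu^+$ or $\nu^-$ is. With $f=(\nu^+-\nu^-)/\pi$, the combination is at most

$$E[S^2-2fS]+E[2f\psi-\psi^2]-\delta_n(B^2+2B\,E|f|).$$

The choice $S=[f_Y]_B$ makes the first term equal to $-E\Psi_B(f_Y)$. The second term is at most $E\Psi_B(f_Z)$. By (7) the minimum is at most zero, and the minimax fact gives the result. $\Box$

**Proof of lemma 2:** Take a finitely supported prior on $\{\theta:\sigma^2\preceq s^2\}$. Put $x=r_ns^{-1}\beta(\theta)$ and $z=r_ns^{-1}Z$. Given $\theta$, the vector $z$ has mean $x$ and variance at most $I$. Let $x^*$ be a draw from the posterior of $x$ given $Y^n$, conditionally independent of $x$.

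For $\omega\in\mathbb R^k$, apply (7) to the real and imaginary parts of $e^{i\omega^\top x}$. Since conditional expectations minimize mean squared error,

$$\begin{aligned}
1-E\cos\omega^\top(x-x^*)&=1-E\big|E[e^{i\omega^\top x}\mid Y^n]\big|^2\\
&\le1-E\big|E[e^{i\omega^\top x}\mid Z]\big|^2+6\delta_n\\
&\le E\big|e^{i\omega^\top x}-e^{i\omega^\top z}\big|^2+6\delta_n\le\|\omega\|^2+6\delta_n.
\end{aligned}$$

Averaging over $\omega\sim N(0,L^{-2}I)$ gives

$$E\big[1-e^{-\|x-x^*\|^2/(2L^2)}\big]\le k/L^2+6\delta_n.$$

Since $1-e^{-1/2}>1/3$, it follows that $P(\|x-x^*\|>L)\le\alpha:=3(k/L^2+6\delta_n)$. Rounding $x^*$ to $\mathbb Z^k$ moves it by at most $k$.

It remains to remove the dependence on the prior. Let $\mathcal K$ consist of the families $(w_j)_{j\in\mathbb Z^k}$ of nonnegative functions in $L^2(\lambda^n)$ with $\sum_jw_j\le1$. It is convex, and compact in the product of the weak topologies. The functions

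$$F_\theta(w)=1-\alpha-\sum_{j:\ \|j-r_ns^{-1}\beta(\theta)\|\le L+k}E_\theta w_j$$

are affine and continuous, because each sum is finite. The rounded posterior draw shows that every finite convex combination has minimum at most zero. So one $w$ satisfies all the constraints. Report $b=sj/r_n$ with probability $w_j(Y^n)$, and $b=0$ with the remaining probability. $\Box$

**Proof of lemma 3:** Let $\eta=\eta_n\to0$ slowly enough that the schemes exist. Fix a sequence $\theta_n$, and work on the pilot event where (2) holds. Its probability tends to one.

Let $v=K\operatorname{Var}\xi_j$, which is a function of the pilot. Let $\bar\beta$ be the average of the $\hat\beta^{(j)}$, so that $r_n\sigma^{-1}(\bar\beta-\beta)=\sum_j\xi_j$. By (2), $\sum_jE\|\xi_j-E\xi_j\|^3=O(\eta)$. Lyapunov's estimate gives, for fixed $\omega$,

$$E\big[e^{i\omega^\top\sum_j\xi_j}\mid\text{pilot}\big]=e^{-\omega^\top v\omega/2}+O(\eta).\tag{8}$$

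Define $\hat v=(r_n/K)^2\sum_j(\hat\beta^{(j)}-\bar\beta)(\hat\beta^{(j)}-\bar\beta)^\top$. With $\zeta_j=\xi_j-E\xi_j$,

$$\sigma^{-1}\hat v\sigma^{-1}=\sum_j\zeta_j\zeta_j^\top-K\bar\zeta\bar\zeta^\top=v+o_p(1).$$

Indeed, the first sum has conditional mean $v$ and entries of conditional variance $O(\eta^2)$. The second term has expected trace at most $\eta^2$.

Let $\hat\beta_n$ be $\bar\beta$ plus a vector which, given everything so far, is centered normal with variance

$$r_n^{-2}\,\hat\sigma_n\,(I-\hat\sigma_n^{-1}\hat v\hat\sigma_n^{-1})_+\,\hat\sigma_n.$$

Here $(\cdot)_+$ sets negative eigenvalues to zero. This map is continuous and commutes with orthogonal conjugation. The distance from $\sigma^{-1}\hat\sigma_n$ to the orthogonal group is $o_p(1)$. Hence the added vector, multiplied by $r_n\sigma^{-1}$, has conditional variance $(I-v)_++o_p(1)$.

Finally, $I\preceq v+(I-v)_+\preceq(1+\eta)I$. Together with (8), this gives $Ee^{i\omega^\top X_n}\to e^{-\|\omega\|^2/2}$. $\Box$

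**Proof of theorem 1:**

**Necessity.** Fix $K>k$ and compute the given estimator on $K$ blocks of size $m=\lfloor n/K\rfloor$. Let $\hat\sigma_n^2$ be $r_m^2$ times the sample variance matrix of the $K$ estimates, or $I$ if that matrix is singular. Then $\sigma^{-1}\hat\sigma_n^2\sigma^{-1}$ converges uniformly in distribution to the sample variance matrix of $K$ standard normal vectors. Letting $K\to\infty$ slowly shows that $\sigma$ is estimable.

Next let $Z^*=\hat\beta_n+\epsilon\hat\sigma_nU/r_n$, where $U\sim N(0,I)$ is independent of everything else. Given $(\hat\beta_n,\hat\sigma_n)$, the vector $r_n\sigma^{-1}(Z^*-\beta)$ is normal with mean $X_n$ and variance $\epsilon^2\sigma^{-1}\hat\sigma_n^2\sigma^{-1}$. Along any sequence $\theta_n$, the portmanteau theorem shows that the lower limit of its unconditional density is pointwise at least the density of $N(0,(1+\epsilon^2)I)$. Scheffé's argument then gives convergence in total variation.

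The law of $Z^*$ is the image of $P_\theta^n$ under a Markov kernel that does not depend on $\theta$. Such kernels contract $\|\cdot\|_1$, so

$$\limsup_n\delta_n\le\limsup_n\sup_\theta\|\mathcal L_\theta(Z^*)-G_{n,\theta}\|_1=\|N(0,(1+\epsilon^2)I)-N(0,I)\|_1.$$

Now let $\epsilon\to0$.

**Sufficiency.** We construct the schemes required by lemma 3. Fix $\epsilon\in(0,1/10)$, then $L$, and then an integer $B$ that is large relative to both. Put

$$K=B^4,\qquad K_0=\lceil\epsilon K\rceil,\qquad\ell=\lceil\epsilon n\rceil,\qquad m=\Big\lfloor\frac{n-2\ell}{K+K_0}\Big\rfloor.$$

The pilot consists of two subsamples of size $\ell$ and $K_0$ blocks of size $m$. This leaves $K$ blocks of size $m$. All $o(1)$ terms refer to $n\to\infty$ with these constants fixed, and are uniform in $\theta$.

*Step 1: Localize.* Since $\sigma$ is estimable, the first subsample yields a symmetric positive definite matrix $s$, from a countable set, such that

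$$\sigma^2\preceq s^2\preceq(1+\epsilon)\sigma^2$$

with probability $1-o(1)$. For instance, let $s^2$ be the first matrix, in an enumeration of the rational symmetric matrices, that lies between $(1+\epsilon/3)\hat\sigma_\ell^2$ and $(1+\epsilon/2)\hat\sigma_\ell^2$.

Apply lemma 2 with this $s$ to the second subsample, and obtain $b$. Define

$$\tau=\sqrt{n/m}\,/\,r_n,\qquad u=s^{-1}(\beta-b)/\tau.$$

The condition on the rate gives $r_n/r_\ell\le\epsilon^{-1/2}$ and $r_m\tau\ge1$. Outside an event of probability $3k/L^2+o(1)$, therefore,

$$\|u\|\le(L+k)/\sqrt{\epsilon K}\le\epsilon,$$

and for $Z\sim G_{m,\theta}$ the vector $s^{-1}(Z-b)/\tau$ is normal with mean $u$ and variance at most $I$. Condition on such a pair $(s,b)$.

*Step 2: Transfer.* Choose unit vectors $a_1,\dots,a_N$, depending only on $k$ and $\epsilon$, such that $\|W\|\le(1+\epsilon)\max_ia_i^\top Wa_i$ for every positive semidefinite $W$. Any sufficiently fine net of the sphere has this property. The matrix $A$ with rows $a_i^\top$ then has rank $k$.

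Apply lemma 1, at sample size $m$, to each function $\psi_i(z)=[a_i^\top s^{-1}(z-b)/\tau]_B$. There are only countably many pairs $(s,b)$, so these choices are measurable. By (6), the resulting statistics satisfy, for large $n$,

$$|S_i|\le B,\qquad|E_\theta S_i-a_i^\top u|\le e^{-(B-1)^2/2}+B\delta_m,\qquad E_\theta S_i^2\le1+\epsilon.\tag{9}$$

*Step 3: Combine directions.* Let $S=(S_1,\dots,S_N)^\top$ and $\Omega=E_\theta SS^\top$. Let $\hat\Omega$ be $2\epsilon I$ plus the average of $SS^\top$ over the $K_0$ pilot blocks. Each entry has variance at most $2B^2/K_0\le2/(\epsilon B^2)$. Outside an event of probability $2N^2/(\epsilon^3B^2)$, Chebyshev's inequality gives

$$\Omega+\epsilon I\preceq\hat\Omega\preceq\Omega+3\epsilon I.$$

Put $\Gamma=(A^\top\hat\Omega^{-1}A)^{-1}A^\top\hat\Omega^{-1}$, so that $\Gamma A=I$. The Gauss–Markov inequality gives $a_i^\top\Gamma\hat\Omega\Gamma^\top a_i\le\hat\Omega_{ii}\le1+4\epsilon$ for every $i$. Hence

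$$\Gamma\Omega\Gamma^\top+\epsilon\,\Gamma\Gamma^\top\preceq\Gamma\hat\Omega\Gamma^\top\preceq(1+\epsilon)(1+4\epsilon)I.\tag{10}$$

This bounds the variance of $\Gamma S$ on a fresh block. It also shows that $\|\Gamma\|^2\le2/\epsilon$.

*Step 4: Verify (2).* Let $\hat\beta^{(j)}=b+\tau s\Gamma S^{(j)}$, where $S^{(j)}$ is $S$ computed on block $j$. Then

$$\xi_j=K^{-1/2}\sqrt{\frac n{mK}}\ \sigma^{-1}s\,\Gamma\,(S^{(j)}-Au).$$

Here $\|\sigma^{-1}s\|^2\le1+\epsilon$, and $n/(mK)\le(1+2\epsilon)/(1-2\epsilon)+o(1)$. By (9) and (10), for large $n$,

$$\|\xi_j\|\le C_\epsilon/B,\qquad K\|E\xi_j\|\le C_\epsilon B^2\big(e^{-(B-1)^2/2}+B\delta_m\big),\qquad K\operatorname{Var}\xi_j\preceq(1+C\epsilon)I.$$

The constant $C$ is absolute, and $C_\epsilon$ depends only on $k$ and $\epsilon$. The excluded pilot events have total probability at most $3k/L^2+2N^2/(\epsilon^3B^2)+o(1)$.

Given $\eta$, choose $\epsilon$ small, then $L$ large, and then $B$ large. Since $\delta_m\to0$, the hypothesis of lemma 3 holds for all large $n$. $\Box$

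**Proof of theorem 2:** Let $h=\tanh$, so that $|h|\le1$, $0<h'\le1$ and $|h''|\le1$. Define

$$w_m=\frac{\sigma}{\sqrt m\,\hat s_m},\qquad\bar w_m=\min(w_m,1/c),\qquad a_m=E_\theta h(t_m),\qquad d_m=E_\theta[\bar w_mh'(t_m)].$$

By condition 2, $P_\theta(w_m\ne\bar w_m)\to0$ uniformly. By condition 1, there is $d_*>0$ such that $d_m\ge d_*$ for all $\theta$ and all large $m$. Taylor's theorem gives, uniformly in $\theta$ and $u\in\mathbb R$,

$$|E_\theta h(t_m+uw_m)-a_m-ud_m|\le u^2/c^2+o(1).\tag{11}$$

Fix $K$ and form $2K$ blocks of size $m=\lfloor n/(2K)\rfloor$. The first $K$ blocks are the pilot. Write $\hat\beta_{m,j}$, $\hat s_{m,j}$, $t_{m,j}$ and $w_{m,j}$ for the quantities computed on block $j$.

Let $b$ be the given estimator computed on the whole pilot, and put $u=\sqrt m\,(\beta-b)/\sigma$. Then $(\hat\beta_{m,j}-b)/\hat s_{m,j}=t_{m,j}+uw_{m,j}$. From the first block compute $\hat a=\int h\,d\hat L_m$. From all pilot blocks compute

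$$Q=\frac1K\sum_{j=1}^K\frac1{\hat s_{m,j}}\,h'\Big(\frac{\hat\beta_{m,j}-b}{\hat s_{m,j}}\Big),$$

and write $\hat d=\sigma Q/\sqrt m$.

With probability $1-o(1)$, $\hat d$ is within $|u|/c^2$ of $K^{-1}\sum_j\bar w_{m,j}h'(t_{m,j})$. That average has mean $d_m$ and variance at most $1/(c^2K)$. Also, $\sqrt K\,u$ is uniformly bounded in probability by condition 1. Using condition 3 for $\hat a$, we conclude that for every $\eta$ there is $A\ge1$, not depending on $K$, such that

$$|u|\le A/\sqrt K,\qquad|\hat d-d_m|\le A/\sqrt K,\qquad|\hat a-a_m|\le1/K$$

with probability at least $1-\eta$, for all $\theta$ and all large $n$. Take $K$ so large that $|u|\le1$ and $\hat d\ge d_*/2$ on this event.

On each remaining block define

$$\hat\beta^{(j)}=b+Q^{-1}\Big[h\Big(\frac{\hat\beta_{m,j}-b}{\hat s_{m,j}}\Big)-\hat a\Big].$$

Then

$$\sqrt m\,(\hat\beta^{(j)}-\beta)/\sigma=-u+\big[h(t_{m,j}+uw_{m,j})-\hat a\big]/\hat d.$$

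This is bounded in absolute value by $C_0=1+4/d_*$. By (11), its conditional mean is $O(A^2/K)$ for large $n$.

Use the scale $2C_0\sigma$, and note that $\sqrt{n/m}\le2\sqrt K$. We get $|\xi_j|\le K^{-1/2}$, and hence $K\operatorname{Var}\xi_j\le1$. We also get $K|E\xi_j|=O(A^2/\sqrt K)$. For large $K$, lemma 3 applies. $\Box$

**Lemma 4 (Linearization of product measures).** *Let $P$ and $Q$ be probability measures at Hellinger distance $H$, and suppose that $x:=mH^2\le1$. Then*

$$\Big\|Q^m-P^m-\sum_{i=1}^mP^{i-1}\otimes(Q-P)\otimes P^{m-i}\Big\|_1\le4x.$$

**Proof:** Let $a=\sqrt p$, $e=\sqrt q-a$ and $\alpha=1-H^2/2$. Then $\sqrt q=\alpha a+f$, where $f\perp a$ and $\|f\|_2^2=1-\alpha^2\le H^2$. Put

$$A=a^{\otimes m},\qquad A^*=(\sqrt q)^{\otimes m},\qquad\Lambda(e)=\sum_ia^{\otimes(i-1)}\otimes e\otimes a^{\otimes(m-i)}.$$

Expanding $A^*$ by the number of factors $f$ gives the orthogonal decomposition

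$$R:=A^*-A-\Lambda(e)=(\alpha^m-1+x/2)A+(\alpha^{m-1}-1)\Lambda(f)+R_2.$$

The squared norm of $R_2$ is the probability that a $\operatorname{Bin}(m,1-\alpha^2)$ variable is at least two. Therefore $\|R\|_2^2\le x^4/64+x^3/4+x^2/2\le x^2$.

The signed measure in the lemma has density

$$2AR+(A^*-A)^2-\sum_ip^{\otimes(i-1)}\otimes e^2\otimes p^{\otimes(m-i)}.$$

The three terms have $L^1$ norms at most $2x$, $x$ and $x$. $\Box$

**Proof of theorem 3:**

**Part 1.** Fix $B\ge3$ and let $m=\lfloor B^{-4}\rho^{-2}\rfloor$. All $o(1)$ terms refer to $\rho\to0$, uniformly over pairs with $H(\theta,\theta')\le\rho$.

For such a pair, the probabilities of any event under $P_\theta^m$ and $P_{\theta'}^m$ differ by at most $\sqrt m\,\rho\le1/9$. By theorem 1, $\sigma$ is estimable, and so $\sigma(\theta')/\sigma(\theta)=1+o(1)$. Put

$$W=\sqrt m\,(\hat\beta_m-\beta(\theta))/\sigma(\theta),\qquad u=\sqrt m\,(\beta(\theta')-\beta(\theta))/\sigma(\theta).$$

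Then $W$ is asymptotically standard normal under $\theta$, and $W-u$ is asymptotically standard normal under $\theta'$. Comparing the probabilities of $\{W\le0\}$ shows that $|u|\le1$ for small $\rho$.

Let $S(Y_1,\dots,Y_m)$ be the average of $[W]_B$ over any randomization. By (6), for small $\rho$,

$$\operatorname{Var}_\theta S\le1,\qquad|E_{\theta'}S-E_\theta S-u|\le e^{-(B-1)^2/2}+o(1).\tag{12}$$

The variance bound holds because $[U]_B$ has variance strictly below one for standard normal $U$.

Define $g_i(y)$ by fixing the $i$th argument of $S-E_\theta S$ at $y$ and integrating the other arguments under $P_\theta$. Then $E_\theta g_i=0$ and $|g_i|\le2B$. Orthogonality of these projections gives $\sum_iE_\theta g_i^2\le\operatorname{Var}_\theta S\le1$. Set

$$g=\sigma(\theta)\,m^{-1/2}\sum_{i=1}^mg_i.$$

By Cauchy–Schwarz, $E_\theta g^2\le\sigma(\theta)^2$. Moreover $|g|\le2B\sqrt m\,\sigma(\theta)\le2\sigma(\theta)/(B\rho)$.

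Lemma 4 gives $|E_{\theta'}S-E_\theta S-\sum_iE_{\theta'}g_i|\le4B^{-3}$. Combine this with (12), and multiply by $\sigma(\theta)/\sqrt m=(1+o(1))B^2\rho\,\sigma(\theta)$. The result is

$$|\beta(\theta')-\beta(\theta)-E_{\theta'}g|\le\rho\,\sigma(\theta)\big(4/B+B^2e^{-(B-1)^2/2}+o(1)\big).$$

Choosing $B$ large and then $\rho_0$ small proves (3) and (4).

**Part 2.** By (4), the estimator $\sigma(\tilde\theta_n)$ shows that $\sigma$ is estimable. Given $\eta$, compute $\tilde\theta$ from a pilot of size $\lceil\kappa n\rceil$, where $\kappa>0$ is small. Choose $A\ge1$ such that $H(\tilde\theta,\theta)\le\rho:=A/\sqrt n$ with probability at least $1-\eta$, for all $\theta$ and all large $n$.

Take $g$ from definition 3 at $(\tilde\theta,\rho)$, with tolerance $\epsilon$. Use the remaining $K$ observations as blocks of size one, with $\hat\beta^{(j)}=\beta(\tilde\theta)+g(Y_j)$. On the pilot event, $q:=\sigma(\tilde\theta)/\sigma(\theta)\le1/(1-\epsilon)$, and

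$$(E_\theta g^2)^{1/2}\le(E_{\tilde\theta}g^2)^{1/2}+\rho\sup|g|\le(1+\epsilon)\sigma(\tilde\theta).$$

Consequently

$$K|E\xi_j|\le\epsilon Aq,\qquad|\xi_j-E\xi_j|\le2\epsilon q\,n/K,\qquad K\operatorname{Var}\xi_j\le(1+\epsilon)^2q^2\,n/K.$$

Choose $\kappa$ first, then $A$, and then $\epsilon$. Lemma 3 applies. $\Box$

**Proof of theorem 4:**

**Necessity.** A linear change of coordinates reduces the claim to $\Sigma=I$. Then $H(\mu,t)\le\|t-\mu\|$. Take $g$ from theorem 3 at $(\mu,\rho)$, and let $D=E_\mu[g(Y)(Y-\mu)]$. Bessel's inequality gives $\|D\|\le\sigma(\mu)$.

For $h=t-\mu$ with $\|h\|\le\rho\le1$, Cauchy–Schwarz gives

$$|E_tg-D^\top h|=\Big|E_\mu\Big[g\cdot\Big(\frac{dP_t}{dP_\mu}-1-h^\top(Y-\mu)\Big)\Big]\Big|\le\sigma(\mu)\big(e^{\|h\|^2}-1-\|h\|^2\big)^{1/2}\le\sigma(\mu)\rho^2.$$

Together with (4), this proves (5) with tolerance $\epsilon+\rho$.

**Sufficiency.** Choose $R_n\to\infty$ so slowly that (5) holds at the radius $\rho_n=R_n/\sqrt n$ with a tolerance $\epsilon_n$ satisfying $\epsilon_nR_n\to0$. Partition $\mathbb R^d$ into a grid of cubes of diameter $\rho_n$. Shift the grid in every coordinate by the fraction $j/n$ of the side length, where $j$ is uniform on $\{1,\dots,n\}$ and independent of the data.

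For each cube $C$ that meets $M$, fix a point $\mu_C\in C\cap M$ and its slope $D_C$ from (5). If $T_n$ lies in such a cube, set

$$\hat\beta_n=\phi(\mu_C)+D_C^\top(T_n-\mu_C)+n^{-1/2}\big(\sigma(\mu_C)^2-D_C^\top\Sigma D_C\big)^{1/2}U,$$

where $U$ is an independent standard normal variable. Otherwise set $\hat\beta_n=0$.

For fixed $A$, the probability that $\mu$ lies within $A/\sqrt n$ of the boundary of its cube is at most $d\,(2A\sqrt d/R_n+1/n)$, which tends to zero. So $T_n$ and $\mu$ lie in the same cube with probability tending to one, uniformly. We may therefore replace $C$ by the cube containing $\mu$, which is independent of the data. By (5),

$$X_n=\frac{D_C^\top\sqrt n\,(T_n-\mu)+(\sigma(\mu_C)^2-D_C^\top\Sigma D_C)^{1/2}U}{\sigma(\mu)}+O(\epsilon_nR_n),$$

and $\sigma(\mu_C)/\sigma(\mu)\to1$. The vectors $D_C/\sigma(\mu)$ are bounded, and the characteristic function of $\sqrt n\,(T_n-\mu)$ converges uniformly on bounded sets. Conditioning on the shift shows that $X_n\to N(0,1)$ along every sequence. $\Box$

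**Proof of proposition 1:** The set $M=\gamma([-1,1])$ is compact and $\gamma^{-1}$ is continuous. The second inequality in (5) is therefore equivalent to continuity of $\sigma$.

Suppose that (5) holds. Fix $x$, and let $\rho$ and $\epsilon$ tend to zero along a sequence on which the slopes converge to some $D$. Evaluate (5) at $t=\gamma(x\pm c\rho)$, where $1/c$ is a Lipschitz constant of $\gamma$. Dividing by $c\rho$ and passing to the limit gives $D^\top a=1$ for each one-sided derivative $a$ at $x$. The bound $D^\top\Sigma D\le\sigma(x)^2$ also passes to the limit.

Conversely, by compactness it suffices to verify (5) along sequences $x_j\to x$ and $\rho_j\to0$. Let $D$ be the vector given at $x$. If $\|\gamma(y)-\gamma(x_j)\|\le\rho_j$, then $y\to x$, uniformly over such $y$. Since $D^\top\dot\gamma\to1$ on each side of $x$,

$$D^\top(\gamma(y)-\gamma(x_j))=(1+o(1))(y-x_j).$$

The remainder in (5) is therefore $o(\rho_j)$. Multiplying $D$ by $\sigma(x_j)/\sigma(x)$, which tends to one, preserves this bound and enforces the variance constraint at $x_j$. $\Box$
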